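# Global convergence and convergence time of a quotient-space flow for principal component analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Absil's matrix flow for principal or minor component analysis of a symmetric $n\times n$ matrix $A$ is shown to converge exponentially from every full-rank $n\times p$ initial condition, and to the ordered principal components from almost every one. From a uniformly random orthonormal initial condition, with probability at least $1-\delta$, the matrix $Y^TAY$ stays within $O(t^{-1}\log(2n/\delta))$ of the diagonal matrix of the $p$ largest eigenvalues for all $t>0$. On the same event, each column associated with a simple eigenvalue converges at an exponential rate at least equal to the smaller adjacent eigenvalue gap. The constants do not depend on the spectrum. They depend only on $p$, but grow very rapidly with it. For fixed $p<n$, the resulting time bound is of optimal order.

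**Key words.** Principal component analysis, minor component analysis, continuous-time matrix flows, double bracket flow, random initial conditions, gap-free bounds, invariant cones.

## 1 Introduction

Let $A$ be a real symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. A matrix flow performs principal component analysis (PCA) when the $p$ columns of its solution tend to eigenvectors for $\lambda_1,\dots,\lambda_p$. By prescribing the motion on two quotients of the set $\mathbb R_*^{n\times p}$ of full-rank matrices, Absil [Abs04] obtained the flow

$$\dot Y=\Pi_{Y^\perp}AY+Y(Y^TY)^{-1}(I-Y^TY)+Y(Y^TY)^{-1}[Y^TAY,N], \tag{1}$$

where $\Pi_{Y^\perp}=I-Y(Y^TY)^{-1}Y^T$ and $N=\operatorname{diag}(p,\dots,1)$. The construction was put in a general framework in [ALM07]. For $p=n$ and orthogonal $Y$, the matrix $H=Y^TAY$ follows Brockett's double bracket flow $\dot H=[H,[H,N]]$ [Bro91].

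The main result of [Abs04], Theorem 5.4, shows that $Y^TY\to I$ and that the span of $Y$ tends to an invariant subspace. For the columns it gives an alternative. If $\lambda_1>\dots>\lambda_{p+1}$ and the span tends to the dominant subspace, then either the columns converge to the ordered principal eigenvectors, or the $\omega$-limit set lies in a certain exceptional set. The theorem does not say how often the second case occurs, whether $Y$ converges in that case, or how long convergence takes.

For related gradient flows, convergence to a single point is known [YHS01, MHM05]. Convergence of the span is well understood [YHM94, TO25], and the robustness of almost global convergence under perturbations is studied in [AP11]. Double bracket flows for several eigenvectors have recently been analysed in [LF26, ASHS26]. The time that a random solution spends among the saddle points is a harder matter. Li and Feng [LF26] note that their entry time depends on the initialization, with no uniform constant. For general nonconvex functions, randomly initialized gradient descent can need exponential time [DJL+17].

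More is known for triangular schemes, in which each column is unaffected by the later ones. Liu and Liu [LL22] use a solution formula to find the stable manifolds of such a flow, for orthonormal data and simple spectrum, and obtain the rate $\min_{k\le j}(\lambda_k-\lambda_{k+1})$ for column $j$. They point out that no global rate was known for the Oja–Brockett flow. Gap-free bounds from random starting points are available for power-type iterations [KW92, MM15, AZL17]. These arguments rely on an underlying linear evolution of the individual flag subspaces, which (1) lacks in general.

Here we prove such bounds for (1). Theorem 5.2 first settles the alternative above for every symmetric $A$: all solutions converge exponentially, and almost all converge to the ordered principal components. Its main content is quantitative. If $Y(0)$ is a uniformly random orthonormal matrix, then with probability at least $1-\delta$, for all $t>0$,

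$$\|Y^TAY-\operatorname{diag}(\lambda_1,\dots,\lambda_p)\|\le \frac{C\log(2n/\delta)}{t},\qquad \sin\theta_k\le\Big(\frac{2n}{\delta}\Big)^{C}e^{-(\lambda_k-\lambda_{k+1})t}.$$

Here $\theta_k$ is the largest angle between the span of the first $k$ columns and that of the first $k$ eigenvectors. The constant $C$ is explicit and depends only on $p$, although it is of size $\exp(O(p^4\log 2p))$. No assumption is made on $\|A\|$, on multiplicities, or on the ratios between gaps. Initial conditions that are not orthonormal are also covered, with an additional term involving $\|A\|$. To our knowledge, no bound of this kind, uniform in the spectrum, was known even for Brockett's flow.

Sections 2 and 3 reduce (1) to a double bracket flow on the orthogonal group with an integrable perturbation. Section 4 bounds the sorting time of all such perturbed flows. Section 5 gives the main theorem and matching lower bounds.

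## 2 Separating the shape from the frame

We begin by removing the Gram matrix of $Y$ from the dynamics.

**Definition 2.1** *Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $A$ for $\lambda_1\ge\dots\ge\lambda_n$. Put $V_k=[v_1|\dots|v_k]$, $V=V_p$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. For a solution of (1), put*
$$G=Y^TY,\qquad X=YG^{-1/2},\qquad H=X^TAX .$$
*Let $\theta_k$ be the largest principal angle between $\operatorname{span}(V_k)$ and the span of the first $k$ columns of $X$. Finally, with $G_0=G(0)$, put*
$$L=-\log|\det V^TX(0)|\in[0,\infty],\qquad \chi=\|A\|\,\|G_0-I\|\max(1,\|G_0^{-1}\|^{1/2}).$$

The number $L$ depends only on the initial span. If $Y(0)$ is orthonormal, then $\chi=0$ and $X=Y$.

We write $\|\cdot\|$ for the spectral norm, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. In either norm, the map $Z\mapsto[Z,N]$ has norm at most $p$. Haar measure on the orthogonal group $O_p$ has total mass one.

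**Lemma 2.2** *The solution of (1) exists for all $t\ge0$. Moreover $G=I+e^{-2t}(G_0-I)$, $\operatorname{span}(Y(t))=e^{tA}\operatorname{span}(Y(0))$, and*
$$\dot X=(I-XX^T)AX+X\Omega,\qquad \Omega=[H,N]+H\Sigma-\Sigma^TH, \tag{2}$$
*where $\Sigma=G^{1/2}NG^{-1/2}-N$ satisfies $\|A\|\,\|\Sigma\|\le p\chi e^{-2t}$.*

*Proof.* From (1), $\dot G=2(I-G)$. This gives the formula for $G$ and keeps $Y$ in a compact subset of $\mathbb R^{n\times p}_*$. The statement on the span holds because the columns of $\dot Y-AY$ lie in $\operatorname{span}(Y)$.

Since $\dot G$ commutes with $G$, we have $\frac d{dt}G^{-1/2}=-G^{-3/2}(I-G)$. In $\dot X$ this cancels the second term of (1), which leaves (2). The bound follows from $\Sigma=[G^{1/2}-I,N]G^{-1/2}$ and $\|G^{1/2}-I\|\le\|G-I\|$. $\square$

## 3 The motion on the Grassmann manifold

As a moving basis of the span we use an orthonormal solution of Oja's flow [Oja89],
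$$\dot U=(I-UU^T)AU,\qquad \operatorname{span}(U(0))=\operatorname{span}(Y(0)),$$
and we put $B=U^TAU$. Convergence of this flow is classical [YHM94]. What we need is that the total deviation of $B$ from its limit is controlled by $L$ alone.

**Lemma 3.1** *The basis $U(0)$ can be chosen so that $U(t)$ converges exponentially to a matrix $U_\infty$ with $AU_\infty=U_\infty B_\infty$, where $B_\infty=\operatorname{diag}(\mu_1,\dots,\mu_p)$ and $\mu_1\ge\dots\ge\mu_p$. The matrix $E=B_\infty-B$ is positive semidefinite, and $\operatorname{tr}E$ is nonincreasing and decays exponentially. If $L<\infty$, then*
$$B_\infty=\Lambda,\qquad \int_0^\infty\operatorname{tr}E\,dt\le L .$$

*Proof.* Since $\dot U=AU-UB$, the spans of $U(t)$ and $Y(t)$ agree. Choose a basis $z_j=v_{i_j}+\sum_{i>i_j}c_{ij}v_i$ of the initial span, with $i_1<\dots<i_p$. The vectors $e^{t(A-\lambda_{i_j}I)}z_j$ converge exponentially to linearly independent eigenvectors. Hence $UU^T$ converges exponentially to the projector onto an invariant subspace, and $\dot U$ decays exponentially.

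Multiplying $U$ on the right by a constant orthogonal matrix makes the limit of $B$ diagonal and ordered. The claims on $E$ follow from $\dot B=2U^TA(I-UU^T)AU\succeq0$.

Next, $\frac d{dt}V^TU=\Lambda V^TU-V^TUB$. If $L<\infty$, Liouville's formula gives
$$1\ge|\det V^TU(t)|=e^{-L}\exp\int_0^t(\operatorname{tr}\Lambda-\operatorname{tr}B)\,ds .$$
The integrand is nonnegative by eigenvalue interlacing, so $\operatorname{tr}B_\infty=\operatorname{tr}\Lambda$. As $\mu_j\le\lambda_j$ for all $j$, both remaining claims follow. $\square$

Write $X=UR$ with $R\in O_p$. Since $U^T\dot U=0$, we have $\dot R=R\Omega$, that is,
$$\dot R=R\big([K,N]+e(t,R)\big),\qquad K=R^TB_\infty R, \tag{3}$$
where $e=-[R^TER,N]+R^TBR\,\Sigma-\Sigma^TR^TBR$. The function $e$ is skew-symmetric and satisfies
$$|e(t,R)|\le\beta(t),\qquad |e(t,R)-e(t,\tilde R)|\le\beta(t)|R-\tilde R|, \tag{4}$$
with
$$\beta=2p\operatorname{tr}E+4p^2\chi e^{-2t}. \tag{5}$$
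All initial conditions with a given span and a given Gram matrix lead to the same equation (3). They differ only in $R(0)$.

## 4 Flows on the orthogonal group

In this section, $B_\infty=\operatorname{diag}(\mu_1\ge\dots\ge\mu_p)$ is arbitrary. So is the continuous skew-symmetric function $e$ in (3), provided that (4) holds with a continuous, nonincreasing, integrable $\beta$. We fix a number
$$\ell\ge\max\Big(1,\int_0^\infty\beta\Big),\qquad\text{so that}\qquad \beta(t)\le\ell/t .$$
The case $p=1$ is trivial, so we assume $p\ge2$.

For $1\le k<p$, put $\gamma_k=\mu_k-\mu_{k+1}$ and $J_k=\operatorname{diag}(I_k,0)$. For an orthogonal projector $P$ of rank $k$, define
$$\psi(P)=\operatorname{tr}N(J_k-P),\qquad g(P)=|[P,N]| .$$
Thus $\psi$ is Brockett's cost function [Bro91, HM94] for a single projector.

**Lemma 4.1** *(a) We have $\|P-J_k\|^2\le\frac12|P-J_k|^2\le\psi\le p|P-J_k|^2$. Moreover $\psi\le k(p-k)$ and $2\psi(1-\psi)\le g^2\le2p^2\psi$.*

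*(b) Some diagonal projector $D$ satisfies $|P-D|\le\sqrt2\,g$, and $\operatorname{dist}(\psi,\mathbb Z)\le2pg^2$.*

*Proof.* (a) Put $\Delta=P-J_k$. Then $\Delta^2=\operatorname{diag}(I-P_{11},P_{22})$, in blocks of sizes $k$ and $p-k$. These blocks are the diagonal blocks of $\Delta$ up to sign, and they have equal traces. Hence $\|\Delta\|^2\le\frac12|\Delta|^2$. Since $\operatorname{tr}\Delta=0$, we may shift $N$ by a scalar to obtain
$$\psi=\sum_iw_i(\Delta^2)_{ii},\qquad w_i=|k+\tfrac12-i|\in[\tfrac12,p]. \tag{6}$$
This proves the first chain of inequalities. The upper bound on $g$ follows from $g\le p|\Delta|$, and $\psi\le k(p-k)$ follows from $\operatorname{tr}NP\ge1+\dots+k$.

If $i$ and $j$ lie in different blocks, then $(i-j)^2\ge|i-j|=w_i+w_j$. Therefore
$$g^2=\sum_{i,j}(i-j)^2\Delta_{ij}^2\ge2\sum_iw_i(\Delta^2-\Delta^4)_{ii}\ge2(1-\|\Delta\|^2)\psi\ge2(1-\psi)\psi .$$

(b) Obtain $D$ by rounding each $P_{ii}$ to $0$ or $1$. Then
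$$|P-D|^2=\sum_i|P_{ii}-D_{ii}|\le2\sum_iP_{ii}(1-P_{ii})=2\sum_{i\ne j}P_{ij}^2\le2g^2 .$$
It follows that $|\operatorname{tr}N(P-D)|\le2pg^2$, and $\operatorname{tr}N(J_k-D)$ is an integer. $\square$

Along a solution of (3), put $P_k=R^TJ_kR$, $\psi_k=\psi(P_k)$ and $g_k=g(P_k)$. Then $K=\mu_pI+\sum_k\gamma_kP_k$. With $\Omega=[K,N]+e$, we have $\dot P_k=[P_k,\Omega]$ and $\dot\psi_k=-\langle[P_k,N],\Omega\rangle$. Corresponding entries of $[J_k,RNR^T]$ and $[J_l,RNR^T]$ have a nonnegative product, so $\langle[P_k,N],[P_l,N]\rangle\ge0$. Each $\psi_k$ therefore obeys its own inequality, whatever the other gaps are:
$$\dot\psi_k\le-\gamma_kg_k^2+\beta g_k . \tag{7}$$

The next lemma is the usual Łojasiewicz argument, with Lemma 4.1(b) as the gradient inequality.

**Lemma 4.2** *If $\beta$ decays exponentially, then every solution of (3) converges exponentially, and the limit of $K$ is diagonal.*

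*Proof.* Let $\gamma_k>0$ and put $q(t)=\int_t^\infty\beta^2/(2\gamma_k)$. By (7), $\frac d{dt}(\psi_k+q)\le-\gamma_kg_k^2/2$. Hence $g_k^2$ is integrable and $\psi_k$ has a limit $m$, which is an integer by Lemma 4.1(b).

By the same lemma, $w=\psi_k-m+q\ge0$ satisfies $\dot w\le-\frac{\gamma_k}{4p}(w-q)$ for large $t$. So $w$ decays exponentially, and so does $\int_t^\infty g_k^2\le2w(t)/\gamma_k$. The Cauchy–Schwarz inequality on unit intervals gives the same for $\int_t^\infty g_k$.

Since $|\dot R|\le\sum_k\gamma_kg_k+\beta$, the solution converges exponentially. In the limit, $g_k=0$ whenever $\gamma_k>0$, so $K$ commutes with $N$. $\square$

**Lemma 4.3** *Suppose that $\gamma_kt_0\ge8p\ell$ and $\psi_k(t_0)\le\frac14$. Then $\psi_k(t)\le\frac14$ and $|P_k(t)-J_k|\le t_0/t$ for all $t\ge t_0$, and*
$$\gamma_k\int_{t_0}^\infty|P_k-J_k|\,dt\le4p\ell .$$

*Proof.* By (6), $u=\sqrt{\psi_k}$ is a norm of $P_k-J_k$, so it is locally Lipschitz. While $\psi_k\le\frac12$, inequality (7) and Lemma 4.1(a) give $\dot u\le-\gamma_ku/2+p\beta$ almost everywhere.

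The function $h=t_0/(2t)$ satisfies $\dot h\ge-\gamma_kh/4$ and $p\beta\le\gamma_kh/4$. By comparison, $u\le h$ for all $t\ge t_0$. Integrating the differential inequality gives $\gamma_k\int_{t_0}^\infty u\le1+2p\ell$. Now use $|P_k-J_k|\le\sqrt2u$. $\square$

To control the saddle points we compare two solutions $R$ and $\tilde R$. A tilde marks quantities that belong to the second one. The double bracket term turns out to act linearly on their relative position.

**Lemma 4.4** *Let $\eta=R^T\tilde R-I$, so that $|\eta|=|R-\tilde R|$. For every diagonal matrix $D$,*
$$\dot\eta_{ij}=-\nu_{ij}\eta_{ij}+f_{ij},\qquad \nu_{ij}=(j-i)(D_{ii}-D_{jj}),\qquad |f|\le\zeta|\eta|, \tag{8}$$
*where $\zeta=p(\|K-D\|+\|\tilde K-D\|+2\beta)$.*

*Proof.* The matrix $W=R^T\tilde R$ satisfies $\dot W=W\tilde\Omega-\Omega W$ and $KW=W\tilde K$. Consequently
$$\dot\eta=[N,\eta]\tilde K-K[N,\eta]+(\tilde e-e)+\eta\tilde e-e\eta .$$
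Replace $K$ and $\tilde K$ by $D$, and bound the remainder using (4) and $3\le2p$. $\square$

We apply (8) through a standard cone estimate; see e.g. [KH95, Section 6.2].

**Lemma 4.5** *Let $\eta\neq0$ satisfy (8) on $[t',t'']$. Split the entries into two classes, $\eta=\eta'+\eta''$, such that $\nu_{ij}\le-\alpha$ on the first and $\nu_{ij}\ge\Gamma-\alpha$ on the second. Suppose that $0<\vartheta\le\frac12$, that $2\zeta<\vartheta\Gamma$ throughout, and that $|\eta''|\le\vartheta|\eta|$ at time $t'$. Then $|\eta''|\le\vartheta|\eta|$ throughout, and*
$$|\eta(t'')|\ge\tfrac12|\eta(t')|\exp\int_{t'}^{t''}(\alpha-2\zeta)\,dt .$$

*Proof.* In the cone we have $|\eta'|\ge|\eta|/2$. On its boundary,
$$\tfrac d{dt}\log(|\eta''|/|\eta'|)\le-\Gamma+\zeta/\vartheta+2\zeta<0,$$
so the cone is invariant. In the cone, $\frac d{dt}\log|\eta'|\ge\alpha-2\zeta$. $\square$

**Theorem 4.6** *Let $c_p=(3p)^{16p^4}$. For all $R(0)$ outside a set of Haar measure at most $e^{-\ell}$, the solution of (3) satisfies*
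$$\|K(t)-B_\infty\|\le p\,c_p\,\ell/t\qquad\text{for all }t>0 .$$

A direct Jacobian estimate does not suffice, because large gaps contract volume very fast while a solution waits near a saddle governed by a small gap. We therefore record each fast coordinate shortly after it has settled, and record the slow coordinates on arrival at the saddle. Prescribing different coordinates at different times is in the spirit of Shil'nikov's boundary value problem [Shi67].

*Proof.* **Step 1: scales and times.** Put $\kappa=64p^4$ and $M=\kappa^p$. List the positive gaps in decreasing order, and cut the list wherever the ratio of consecutive terms exceeds $\kappa$. This divides their indices into groups $\mathcal G_1,\dots,\mathcal G_m$, with $m<p$. Let $a_r$ and $b_r$ be the largest and smallest gaps of group $r$, and put $a_{m+1}=0$. Then
$$a_r\le Mb_r/\kappa,\qquad a_{r+1}\le b_r/\kappa . \tag{9}$$
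Put $S_r=\mathcal G_1\cup\dots\cup\mathcal G_r$ and $K_r=\mu_pI+\sum_{k\in S_r}\gamma_kJ_k$, with $S_0=\emptyset$.

Define $\ell_0=\ell$, $\tau_0=0$, and
$$n_r=p^2\,\#\mathcal G_r,\qquad \ell_r=M^{6+2n_r}\ell_{r-1},\qquad \tau_r=\ell_r/a_r .$$
The *windows* of stage $r$ are the $n_r$ consecutive intervals
$$[s,M^2s],\qquad s=M^{6+2i}\ell_{r-1}/a_r,\quad 0\le i<n_r .$$
They lie in $[M^6\tau_{r-1},\tau_r]$. In these windows, $\gamma_kt\ge8p\ell$ for $k\in\mathcal G_r$.

Let $\mathcal E_r$ be the set of initial conditions with $\psi_k(\tau_q)\le\frac14$ for all $k\in\mathcal G_q$ and $q\le r$. Thus $\mathcal E_0=O_p$. Put
$$\sigma_r=\beta+\sum_{k\in S_r}\gamma_k|P_k-J_k| .$$
By Lemma 4.3, solutions starting in $\mathcal E_r$ satisfy
$$\|K-K_r\|+\beta\le\sigma_r+pa_{r+1},\qquad \sigma_r(t)\le p\ell_r/t\qquad(t>\tau_r). \tag{10}$$

We have $\ell_m\le M^{6p+2p^3}\ell\le M^{4p^3}\ell\le c_p\ell$. On $\mathcal E_m$, Lemma 4.3 and the trivial bound $\|P_k-J_k\|\le1$ therefore give $\gamma_k\|P_k-J_k\|\le c_p\ell/t$ for all $k$ and all $t>0$. It remains to show that the complement of $\mathcal E_m$ has measure at most $e^{-\ell}$.

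**Step 2: some window is spent near a critical set.** Consider a solution starting in $\mathcal E_{r-1}$, an index $k\in\mathcal G_r$, and times in the windows of stage $r$. By (9) and (10), $\beta\le b_r/M^5$ and $\sigma_{r-1}\le b_r/\kappa$. By (7),
$$g_k\ge2M^{-5}\quad\Longrightarrow\quad\dot\psi_k\le-b_rg_k^2/2. \tag{11}$$

Suppose that $\psi_k\in[j+M^{-4},\,j+1-M^{-4}]$ for an integer $j$. Then Lemma 4.1(b) and (11) give $\dot\psi_k\le-b_r/(4pM^4)$. So $\psi_k$ visits this interval at most once, for a time at most $4pM^4/b_r\le M^5/a_r$. The visit is shorter than any window, so it meets at most two windows.

For each $k$ there are at most $p^2/4$ such intervals. Hence at most $n_r/2$ windows are met in all. In any remaining window, every $\psi_k$ with $k\in\mathcal G_r$ oscillates by less than $2M^{-4}$.

In such a window $g_k\le1/M$. Indeed, (10) gives $|\Omega|\le p^{3/2}(\sigma_{r-1}+pa_r)\le2p^3a_r$, so $g_k$ is Lipschitz with constant $2p^4a_r$. If $g_k>1/M$ at some point, then $g_k\ge1/(2M)$ on a subinterval of length $1/(4p^4Ma_r)$. By (11) and (9), $\psi_k$ would drop by at least $b_r/(32p^4M^3a_r)\ge2M^{-4}$, which is impossible.

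By Lemma 4.1(b) and continuity, there are constant diagonal projectors $D_k$ such that
$$|P_k-D_k|\le\sqrt2/M\quad\text{throughout the window, for all }k\in\mathcal G_r. \tag{12}$$
If $D_k=J_k$ for all $k\in\mathcal G_r$, then Lemmas 4.1(a) and 4.3 put the initial condition in $\mathcal E_r$.

Now fix $r$, a window $[s,M^2s]$ of stage $r$, and a family $(D_k)_{k\in\mathcal G_r}\ne(J_k)_{k\in\mathcal G_r}$. Let $\mathcal B$ be the closed set of initial conditions in $\mathcal E_{r-1}$ for which (12) holds. We have shown that at most $p^32^{p^2}$ sets of this kind cover the complement of $\mathcal E_m$. Assume that $\mathcal B\neq\emptyset$, and put
$$x=a_rs\ge M^6\ell_{r-1},\qquad \rho=e^{-b_r(M^2-1)s/2}\le e^{-6p^5x},\qquad d=p(p-1)/2 .$$

**Step 3: an unstable direction.** Put $D_k=J_k$ for $k\in S_{r-1}$. By Lemma 4.3, the estimate (12) holds for these indices as well. Each $D_k$ has rank $k$. For $k<l$, the relation $P_kP_l=P_k$ gives $\|D_kD_l-D_k\|<1$, hence $D_kD_l=D_k$. So for fixed $i,j$ the differences $(D_k)_{ii}-(D_k)_{jj}$, $k\in S_r$, cannot take both signs.

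Take $D=\mu_pI+\sum_{k\in S_r}\gamma_kD_k$ in (8). Then each $\nu_{ij}$ is zero or has modulus at least $b_r$. Say that a pair $i<j$ is *separated* by a set $S$ if $i\le k<j$ for some $k\in S$.

Since $D_k\ne J_k$ for some $k$, there are $i_0\le k<j_0$ with $(D_k)_{i_0i_0}=0$ and $(D_k)_{j_0j_0}=1$. It follows that $\nu_{i_0j_0}=\nu_{j_0i_0}\le-b_r$, and that $(i_0,j_0)$ is not separated by $S_{r-1}$. In the window, solutions starting in $\mathcal B$ satisfy
$$\|K-D\|+\beta\le\sigma_{r-1}+\sqrt2\,pa_r/M+pa_{r+1}\le3pb_r/\kappa . \tag{13}$$

**Step 4: labels.** Put $t_q=M^2\tau_q$ for $0\le q<r$, and $t_r=s$. For $1\le q<r$, let $\mathcal I_q$ consist of the pairs separated by $S_q$ but not by $S_{q-1}$. Let $\mathcal I_r$ consist of all remaining pairs except $(i_0,j_0)$. Together these sets contain $d-1$ pairs.

Fix a $1/(8p)$-net of $O_p$ with at most $(24p^{3/2})^{p^2}$ points. The *label* of a point of $\mathcal B$ records, for each $q=1,\dots,r$:

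- a net point $R_*$ nearest to $R(t_q)$;
- the integers $\lfloor\xi_{ij}/\rho\rfloor$ for $(i,j)\in\mathcal I_q$, where $\xi$ is the skew-symmetric part of $R_*^TR(t_q)$.

There are at most $(24p^{3/2})^{p^3}(3/\rho)^{d-1}$ labels.

Consider two solutions with the same label, at time $t_q$. The symmetric part of $\eta$ is $-\eta^T\eta/2$, and $|\eta|\le1/(4p)$. This symmetric part and the matrix $\eta-R_*^T(\tilde R-R)$ therefore both have norm at most $|\eta|/(8p)$. Hence $|\eta-(\tilde\xi-\xi)|\le|\eta|/(4p)$.

Write $\eta[\mathcal I]$ for the part of $\eta$ supported on $\mathcal I$, on the transposed positions and on the diagonal. Then $|\eta[\mathcal I_q]|\le p\rho+|\eta|/(4p)$. So, at time $t_q$,
$$|\eta|\ge4p^2\rho\quad\Longrightarrow\quad|\eta[\mathcal I_q]|\le|\eta|/(2p). \tag{14}$$

**Step 5: points with the same label are within $\rho e^{7p^3x}$ of each other.** Suppose instead that $|\eta(0)|>\rho e^{7p^3x}$. On $[t_q,t_{q+1}]$, for $0\le q<r$, use (8) with the diagonal matrix $K_q$. By (10),
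$$\zeta\le p(\sigma_q+\tilde\sigma_q)+2p^2a_{q+1}.$$
Lemma 4.3 gives $\sum_q\int_{t_q}^{t_{q+1}}\sigma_q\le4p^2\ell$, and $a_{q+1}t_{q+1}\le x$ for each $q$. Hence
$$\int_0^s\zeta\,dt\le8p^3\ell+2p^3x\le3p^3x. \tag{15}$$
For $q\ge1$, (9) and (10) also give $\zeta\le4p^2b_q/\kappa<b_q/(4p)$ on $[t_q,t_{q+1}]$.

We claim that, at time $t_q$, for $q=1,\dots,r$,
$$|\eta|\ge2^{-q}|\eta(0)|\exp\Big(-2\int_0^{t_q}\zeta\Big),\qquad |\eta[\mathcal I_1\cup\dots\cup\mathcal I_q]|\le\frac q{2p}|\eta| . \tag{16}$$
By (15), the first inequality implies $|\eta(t_q)|\ge4p^2\rho$, so that (14) applies.

On $[0,t_1]$ the matrix $K_0$ is scalar, so $|\dot\eta|\le\zeta|\eta|$. Together with (14), this proves (16) for $q=1$. To pass from $q$ to $q+1$, apply Lemma 4.5 on $[t_q,t_{q+1}]$ with $\alpha=0$, $\Gamma=b_q$ and $\vartheta=q/(2p)$. Here $\eta''$ is supported on the pairs separated by $S_q$ and their transposes. Then add (14) at time $t_{q+1}$. This proves (16).

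Thus at time $s$ we have $|\eta|\ge4p^2\rho$, and the entries other than $(i_0,j_0)$ and $(j_0,i_0)$ have total norm at most $|\eta|/2$. Apply Lemma 4.5 on the window with the matrix $D$ of Step 3. Take $\alpha=\Gamma=b_r$ and $\vartheta=\frac12$, and let $\eta'$ consist of the entries with $\nu_{ij}<0$. By (13), $\zeta\le6p^2b_r/\kappa<b_r/4$. We obtain
$$|\eta(M^2s)|\ge2p^2\rho\,e^{b_r(M^2-1)s/2}=2p^2 .$$
This exceeds the diameter $2\sqrt p$ of $O_p$, a contradiction.

**Step 6: measure.** A ball of radius $h$ in $O_p$ has measure at most $(24h)^d$. Indeed, the ball of radius $\frac14$ in the skew-symmetric matrices contains at least $(24h)^{-d}$ points at mutual distance at least $6h$. The exponential map shrinks their distances by a factor of at most two. This gives that many disjoint balls of radius $h$ in $O_p$, all of equal measure.

By Steps 4 and 5, and since $x\ge M^6\ell$, the measure of $\mathcal B$ is at most
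$$(24p^{3/2})^{p^3}(3/\rho)^{d-1}(24\rho e^{7p^3x})^d\le\rho e^{4p^5x}\le e^{-2p^5M^6\ell}.$$
The sum over at most $p^32^{p^2}$ such sets is less than $e^{-\ell}$. $\square$

## 5 Convergence of the PCA flow

We return to (1). From now on $\gamma_k=\lambda_k-\lambda_{k+1}$ for $1\le k<n$, and
$$\phi_k(t)=e^{-\gamma_kt}+\chi\int_0^te^{-\gamma_k(t-s)-2s}\,ds .$$
The following deterministic lemma turns a bound of order $1/t$ into exponential bounds, with no loss in the exponents.

**Lemma 5.1** *Suppose that $L<\infty$ and that $\|H(t)-\Lambda\|\le\omega/t$ for some $\omega>0$ and all $t>0$. Then, for $1\le k\le\min(p,n-1)$ and $t\ge0$,*
$$\sin\theta_k(t)\le14p^4e^{5L+16p^2\omega}\phi_k(t).$$

*Proof.* We may assume $\gamma:=\gamma_k>0$. The span of $X(t)$ has the basis
$$Z=e^{tA}X(0)(V^TX(0))^{-1}e^{-t\Lambda}=V+F,\qquad V^TF=0 .$$
The singular values of $V^TX(0)$ are at most one, so $\|F(0)\|\le e^L$. Split $Z=[Z_1|Z_2]$ and $F=[F_1|F_2]$ after column $k$. Since $F=e^{tA}F(0)e^{-t\Lambda}$, we have
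$$\|F_1\|\le e^{L-\gamma t},\qquad\|F_2\|\le e^L .$$
If $k=p$, then $\sin\theta_p\le\|F_1\|$ and we are done.

Let $k<p$. Let $\Pi_2$ be the orthogonal projector onto $\operatorname{span}(Z_2)$. This subspace is orthogonal to $V_k$ and is transported by $e^{tA}$. Put
$$P=I-X^T\Pi_2X,\qquad \Pi_1=XPX^T,\qquad H_o=PH(I-P)+(I-P)HP .$$
Then $P$ is an orthogonal projector of rank $k$. Write $\psi=\psi(P)$ and $g=g(P)$.

*The coupling $H_o$.* The range of $\Pi_1$ has the basis $T=(I-\Pi_2)Z_1$. We have $T^TT\succeq I$ because $V_k^TT=I$, and similarly $Z_2^TZ_2\succeq I$. Also $\Pi_1AZ_2=\Pi_1\dot F_2$. Therefore
$$|H_o|/\sqrt2=|\Pi_1A\Pi_2|\le|T^T\dot F_2|\le|F_1^T\dot F_2|+\|F_1^TF_2\|\,|F_2^T\dot F_2| .$$
Let $f_{ij}$ be the component along $v_i$ of column $j$ of $F(0)$. Then
$$|(F^T\dot F)_{jl}|\le\sum_{i>p}|f_{ij}f_{il}|\;e^{-(\lambda_j-\lambda_i)t}\;(\lambda_l-\lambda_i)e^{-(\lambda_l-\lambda_i)t}.$$
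The integral of the right side over $[0,\infty)$ is at most $e^{2L}$. For $j\le k$ this remains true after multiplication by $e^{\gamma t}$. Hence
$$\int_0^\infty e^{\gamma t}|H_o|\,dt\le3p^2e^{4L}. \tag{17}$$

*The evolution of $\psi$.* From (2) and $\dot\Pi_2=(I-\Pi_2)A\Pi_2+\Pi_2A(I-\Pi_2)$, we get $\dot P=[P,\Omega]-H_o$. Thus
$$\dot\psi=-\langle[P,N],\Omega\rangle+\operatorname{tr}NH_o,\qquad \operatorname{tr}NH_o\le g|H_o| .$$
Use blocks adapted to the range and kernel of $P$. The block $H_{22}$ is a compression of $A$ to a subspace orthogonal to $V_k$. So $H_{22}\preceq\lambda_{k+1}I$ and $\operatorname{tr}H_{22}\le\lambda_{k+1}+\dots+\lambda_p$. Since $\operatorname{tr}H=\operatorname{tr}\Lambda-\operatorname{tr}E$, it follows that
$$\operatorname{tr}HP=\operatorname{tr}H_{11}\ge\lambda_1+\dots+\lambda_k-\operatorname{tr}E . \tag{18}$$
Interlacing now gives $H_{11}\succeq(\lambda_k-\operatorname{tr}E)I$. Consequently
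$$\langle[P,N],[H-H_o,N]\rangle=2\langle N_{12},H_{11}N_{12}-N_{12}H_{22}\rangle\ge(\gamma-\operatorname{tr}E)g^2 .$$
Collecting terms, we obtain
$$\dot\psi\le-(\gamma-\operatorname{tr}E)g^2+hg,\qquad h=2p|H_o|+2p^2\chi e^{-2t}. \tag{19}$$

*Integration.* By hypothesis, $\operatorname{tr}E\le p\omega/t$. Arguing as in (6) with $\Lambda$ in place of $N$, and using (18), we find
$$\tfrac\gamma2|P-J_k|^2\le\operatorname{tr}\Lambda(J_k-P)\le2p\omega/t .$$
So $\psi\le\frac14$ and $\operatorname{tr}E\le\gamma$ for $t\ge t_*:=16p^2\omega/\gamma$. For such $t$, inequality (19) and Lemma 4.1(a) show that the locally Lipschitz function $u=\sqrt{\psi/(1-\psi)}$ satisfies
$$\dot u\le-(\gamma-\operatorname{tr}E)u+2ph$$
almost everywhere. Using $u(t_*)\le1$, Lemma 3.1 and (17), we get
$$u(t)\le e^L\Big((e^{16p^2\omega}+12p^4e^{4L})e^{-\gamma t}+4p^3\chi\int_0^te^{-\gamma(t-s)-2s}ds\Big).$$

Since $\Pi_2V_k=0$, we have $\|\Pi_1-V_kV_k^T\|=\|(I-XX^T)V_k\|\le\|F_1\|$. Therefore
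$$\sin\theta_k=\|XJ_kX^T-V_kV_k^T\|\le\|J_k-P\|+\|F_1\|\le u+e^{L-\gamma t}.$$
This proves the claim for $t\ge t_*$. For $t\le t_*$ the claimed bound exceeds one. $\square$

These ingredients combine into the main result.

**Theorem 5.2** *Let $A$ be any real symmetric $n\times n$ matrix, let $1\le p\le n$ and $0<\delta<1$, and put $C_p=(3p)^{21p^4}$. Consider the flow (1), with the notation of Definition 2.1.*

*(i) For every $Y(0)\in\mathbb R_*^{n\times p}$, the solution converges exponentially to an orthonormal matrix $Y_\infty$ whose columns are eigenvectors of $A$.*

*Now fix an orthonormal $X_0$ and a positive definite $G_0$, and let $Y(0)=X_0QG_0^{1/2}$ with $Q$ Haar distributed on $O_p$. Then $L$ and $\chi$ do not depend on $Q$.*

*(ii) Almost surely, the eigenvalues associated with the columns of $Y_\infty$ are in nonincreasing order. If $L<\infty$, then almost surely $AY_\infty=Y_\infty\Lambda$. In particular, $AY_\infty=Y_\infty\Lambda$ for Lebesgue-almost every initial condition in $\mathbb R_*^{n\times p}$.*

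*(iii) Let $L<\infty$ and $\mathcal L=L+\chi+\log(2/\delta)$. With probability at least $1-\delta$, for all $t>0$ and all $1\le k\le\min(p,n-1)$,*
$$\|X(t)^TAX(t)-\Lambda\|\le\frac{C_p\mathcal L}{t},\qquad \sin\theta_k(t)\le e^{C_p\mathcal L}\phi_k(t).$$

*Finally, let $Y(0)$ be uniformly distributed on the orthonormal $n\times p$ matrices.*

*(iv) With probability at least $1-\delta$, for all $t>0$ and all $1\le k\le\min(p,n-1)$,*
$$\|Y(t)^TAY(t)-\Lambda\|\le\frac{5pC_p\log(2n/\delta)}{t},\qquad \sin\theta_k(t)\le\Big(\frac{2n}\delta\Big)^{5pC_p}e^{-(\lambda_k-\lambda_{k+1})t}.$$
*On the same event, let $\lambda_j$ be simple, with $j\le p$, and let $\gamma$ be its distance to the rest of the spectrum. For $0<\varepsilon<1$, column $j$ satisfies $\sin\angle(y_j(t),v_j)\le\varepsilon$ whenever*
$$t\ge\gamma^{-1}\big(5pC_p\log(2n/\delta)+\log(2/\varepsilon)\big). \tag{20}$$

*Proof.* (i) We have $Y=URG^{1/2}$. The three factors converge exponentially by Lemmas 3.1, 4.2 and 2.2. In the limit, $AY_\infty=Y_\infty K_\infty$ with $K_\infty=\lim K(t)$ diagonal.

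(ii) Equation (3) does not depend on $Q$, and $R(0)=U(0)^TX_0Q$ is Haar distributed. Letting $\ell\to\infty$ in Theorem 4.6 shows that $K_\infty=B_\infty$ almost surely. If $L<\infty$, then $B_\infty=\Lambda$ by Lemma 3.1. For a standard Gaussian $Y(0)$, the matrix $X(0)$ is uniform and independent of $G_0$, and $L<\infty$ almost surely. The last claim follows from Fubini's theorem.

(iii) By (5) and Lemma 3.1, we may take $\ell=2p^2\mathcal L$ in Theorem 4.6, and then $e^{-\ell}\le\delta$. Since $\operatorname{tr}E$ is nonincreasing, $\operatorname{tr}E\le L/t$. Outside the exceptional set,
$$\|H-\Lambda\|\le\operatorname{tr}E+\|K-\Lambda\|\le3p^3c_p\mathcal L/t .$$
Apply Lemma 5.1 with $\omega=3p^3c_p\mathcal L$, and note that
$$\log(14p^4)+5L+16p^2\omega\le50p^5c_p\mathcal L\le C_p\mathcal L .$$

(iv) Write $Y(0)=X_0Q$ with $X_0=\Xi(\Xi^T\Xi)^{-1/2}$, where $\Xi$ is a standard Gaussian matrix independent of $Q$. Then
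$$e^{-L}=|\det V^T\Xi|\big/\sqrt{\det\Xi^T\Xi}.$$
The numerator is distributed as a product of $p$ chi variables. Each of them is at most $h$ with probability at most $h$. Hadamard's inequality gives $\mathbb E\det\Xi^T\Xi\le n^p$. So with probability at least $1-\delta/2$,
$$L\le p\log(4p/\delta)+\tfrac12\log(4n^p/\delta)\le3p\log(2n/\delta).$$
Conditionally on such an $X_0$, apply (iii) with $\chi=0$ and with $\delta/2$ in place of $\delta$. Then $\mathcal L\le5p\log(2n/\delta)$.

For the last assertion, use $\|y_jy_j^T-v_jv_j^T\|\le\sin\theta_{j-1}+\sin\theta_j$, with $\theta_0=\theta_n=0$. $\square$

If $\lambda_1>\dots>\lambda_{p+1}$, part (ii) gives $Y_\infty=V\operatorname{diag}(\pm1,\dots,\pm1)$ for almost every initial condition. The exceptional case of [Abs04, Theorem 5.4(vi)] is therefore confined to a null set. By part (i), the $\omega$-limit set is a single equilibrium even there. Replacing $A$ by $-A$ gives the corresponding results for minor components.

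The exponents in (iv) are attained by explicit solutions. Let $Y(0)$ be obtained from $V$ by a rotation through an acute angle $\theta$ in the plane of $v_k$ and $v_{k+1}$. Then (1) reduces to $\dot\theta=-\gamma_k\sin\theta\cos\theta$, so $\tan\theta(t)=e^{-\gamma_kt}\tan\theta(0)$. The logarithmic factors are needed as well.

**Proposition 5.3** *There is an absolute constant $c>0$ with the following property. Let $p<n$, $0<\delta\le\frac15$, and $\lambda_{p+1}=\dots=\lambda_n=\lambda_p-\gamma$ with $\gamma>0$. Let $Y(0)$ be a uniformly random orthonormal matrix. With probability greater than $\delta$,*
$$\tan\theta_p(t)\ge c\sqrt{n-p}\;\delta^{-1}e^{-\gamma t}\qquad\text{for all }t\ge0,$$
*and $\|Y^TAY-\Lambda\|\ge\gamma/2$ whenever $0\le t\le\gamma^{-1}\log(c\sqrt{n-p}/\delta)$.*

*Proof.* Almost surely, the initial span contains a unique line $\mathbb Rw$ orthogonal to $v_1,\dots,v_{p-1}$. By invariance, this line is uniformly distributed in $\operatorname{span}(v_p,\dots,v_n)$. So $\tan\angle(w,v_p)$ has the law of $|z|/|z_0|$, where $z\in\mathbb R^{n-p}$ and $z_0\in\mathbb R$ are independent standard Gaussians.

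We have $\Pr(|z_0|\le5\delta)>2\delta$, and $\Pr(|z|\ge5c\sqrt{n-p})\ge\frac12$ for a small absolute $c$. The vector $e^{tA}w$ lies in $\operatorname{span}(Y(t))$. Its angle $\alpha$ with $\operatorname{span}(V)$ satisfies $\tan\alpha=e^{-\gamma t}\tan\angle(w,v_p)$. Since $\theta_p\ge\alpha$, the first claim follows.

The Rayleigh quotient of $e^{tA}w$ is $\lambda_p-\gamma\sin^2\alpha$, and it bounds the smallest eigenvalue of $Y^TAY$ from above. This gives the second claim. $\square$

## 6 Conclusion

For every symmetric matrix, the flow (1) converges from every full-rank initial condition and performs PCA from almost every one. From a uniformly random orthonormal initial condition, it reaches each simple principal eigenvector within the time (20) with probability at least $1-\delta$. For fixed $p<n$, Proposition 5.3 shows that the worst-case order of this time in $n$, $\delta$, $\varepsilon$ and $\gamma$ cannot be improved. The constant $C_p$ is far too large for numerical use, and we make no claim that its growth in $p$ is optimal.

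## References

- [Abs04] P.-A. Absil, *Continuous-time flows on quotient spaces for principal component analysis*, 2004.
- [ALM07] P.-A. Absil, C. Lageman, and J. H. Manton, *Design of continuous-time flows on intertwined orbit spaces*, Proc. 46th IEEE Conference on Decision and Control, 2007, pp. 6244–6249.
- [AP11] D. Angeli and L. Praly, *Stability robustness in the presence of exponentially unstable isolated equilibria*, IEEE Trans. Automat. Control **56** (2011), 1582–1592.
- [ASHS26] R. Aghaei Saem, M. Sahebi, Z. Holmes, and Y. Suzuki, *Simultaneous computation of multiple excited states via double bracket flows*, arXiv:2611.34871, 2026.
- [AZL17] Z. Allen-Zhu and Y. Li, *First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate*, Proc. FOCS, 2017; arXiv:1607.07837.
- [Bro91] R. W. Brockett, *Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems*, Linear Algebra Appl. **146** (1991), 79–91.
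- [DJL+17] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, *Gradient descent can take exponential time to escape saddle points*, Advances in Neural Information Processing Systems 30, 2017.
- [HM94] U. Helmke and J. B. Moore, *Optimization and dynamical systems*, Springer, 1994.
- [KH95] A. Katok and B. Hasselblatt, *Introduction to the modern theory of dynamical systems*, Cambridge University Press, 1995.
- [KW92] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl. **13** (1992), 1094–1122.
- [LF26] Z. Li and J. Feng, *Discrete double-bracket flows for isotropic-noise invariant eigendecomposition*, arXiv:2602.13759, 2026.
- [LL22] J.-G. Liu and Z. Liu, *Convergence of Oja's online principal component flow*, arXiv:2202.11308, 2022.
- [MHM05] J. H. Manton, U. Helmke, and I. M. Y. Mareels, *A dual purpose principal and minor component flow*, Systems Control Lett. **54** (2005), 759–769.
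- [MM15] C. Musco and C. Musco, *Randomized block Krylov methods for stronger and faster approximate singular value decomposition*, Advances in Neural Information Processing Systems 28, 2015.
- [Oja89] E. Oja, *Neural networks, principal components, and subspaces*, Int. J. Neural Syst. **1** (1989), 61–68.
- [Shi67] L. P. Shil'nikov, *On a Poincaré–Birkhoff problem*, Math. USSR-Sb. **3** (1967), 353–371.
- [TO25] D. Tsuzuki and K. Ohki, *Global convergence of Oja's component flow for general square matrices and its applications*, arXiv:2510.00801, 2025.
- [YHM94] W.-Y. Yan, U. Helmke, and J. B. Moore, *Global analysis of Oja's flow for neural networks*, IEEE Trans. Neural Networks **5** (1994), 674–683.
- [YHS01] S. Yoshizawa, U. Helmke, and K. Starkov, *Convergence analysis for principal component flows*, Int. J. Appl. Math. Comput. Sci. **11** (2001), 223–236.
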